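# Random Projections Are Universal for Disentangled Dense Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient dense layers such as EUGens process weights and inputs separately, by applying nonlinear maps to random projections, and then combine the results. It is open how much can be gained by searching over all such maps. We show that, measured in bits per neuron, the gain over plain random projections is at most a constant factor. We allow any number of Gaussian projections, arbitrary feature maps, an arbitrary readout, and interaction between the weight side and the input side. If such a neuron exchanges $k$ bits in expectation, its output distribution can be reproduced **exactly** from the two norms and $O(k)$ projections in expectation. The constant is absolute and the bound holds for every weight and input. At fixed width, a random scalar function of one normalized dot product of length $O(k\log(1/\epsilon))$ reproduces any $k$-bit neuron within total variation $\epsilon\ge 2^{-k}$. Away from cosines $\pm1$, sign features suffice for exact simulation. In particular, the transcript of any two-party protocol on noisily correlated strings can be sampled from biased coin flips, with zero error and constant overhead.

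## 1 Introduction

A fully connected feedforward layer (FFL) computes $f(\mathbf w^\top\mathbf x)$ for each of the $l$ rows $\mathbf w\in\mathbb R^d$ of its weight matrix, at total cost $\Theta(dl)$. Random feature methods lower this cost by summarizing $\mathbf w$ and $\mathbf x$ separately and computing each output from two short summaries.

The EUGen layers of Kim et al. [1] take this idea far. They multiply random projections together, incorporate the input norm, and apply nonlinearities $\Psi,\Phi$. Low-rank layers and the kernels of [2] are special cases. Kim et al. prove unbiasedness, variance and tail bounds for one choice of these ingredients, and leave open the trade-offs available over all $\Psi$ and $\Phi$. The design space is large, because a single feature may combine very many projections, for example through a high-order product.

We show that one construction covers this whole space up to a constant factor in cost. Our contributions are the following.

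- Every disentangled neuron that exchanges $k$ bits on average is simulated exactly from $O(k)$ Gaussian projections on average (Theorem 3.2). Its bias, variance and tails are all preserved, whatever the activation.
- At fixed width, a low-rank layer followed by a normalization and a random scalar activation suffices, with logarithmic dependence on the error (Theorem 3.3).
- When the cosine of $\mathbf w$ and $\mathbf x$ is bounded away from $\pm1$, one may take $\Psi=\Phi=\mathrm{sgn}$ (Theorem 3.4). Optimizing over all feature maps then reduces to a linear program that does not involve the dimension.
- We extend the mean and variance conclusions to non-Gaussian constructions, and derive a zero-error simulation theorem in communication complexity (Section 4).

Appendix A contains the proofs.

## 2 Related Work

Random features [3] have been designed for polynomial kernels [4] and for FFLs with various activations [1, 2], most recently rational ones [5]. These works analyze particular feature maps. The Johnson–Lindenstrauss transform [6] and sign projections [7] are the simplest such maps. Optimality results in this area [8, 9] concern a fixed task, namely approximating distances or inner products. We compare entire output distributions, in the sense of Blackwell [10].

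The closest results are the Gap-Hamming lower bound of Chakrabarti and Regev [11] and the work of Hadar, Liu, Polyanskiy and Shayevitz [12]. The latter shows that $k$ bits of interaction carry $O(k)$ Fisher information about a correlation bounded away from $\pm1$. It follows that a $k$-bit protocol can be imitated within total variation $\epsilon$ by running it at a correlation estimated from $O(k/\epsilon^2)$ samples. That imitation need not preserve unbiasedness, variance or rare events. We remove the error altogether, allow variable length, and cover all correlations. At fixed width we replace $\epsilon^{-2}$ by $\log(1/\epsilon)$.

Randomized lifting theorems [13, 14] also simulate protocols by simpler algorithms. They handle many unknown input bits, but use gadgets of growing size and incur an error. Characterizations of permutation-invariant communication problems [15, 16] concern Boolean outputs and lose polynomial or logarithmic factors.

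Our analytic tool is Beckner's complex hypercontractive inequality [17]. Chang, Li, Wang and Wang [18] recently used it at infinitesimal imaginary noise, with random restrictions, to prove second-order correlation inequalities like those of Eldan [19]. Our bound $L''\le3L$ in Lemma A.1 is of the same kind. Shifting the correlation by common randomness appears in [12]. Our sampler builds on Bernoulli factories [20–22] and randomized telescoping [23]. Factories with many outcomes are studied in [24]. Here we need one that handles $2^k$ outcomes with only $O(k)$ samples.

## 3 Universality of Random Projections

Let $\mathbf w,\mathbf x\in\mathbb R^d$ be nonzero, with cosine $\rho=\mathbf w^\top\mathbf x/(\|\mathbf w\|_2\|\mathbf x\|_2)$. Let $\mathbf G$ have $D$ independent standard Gaussian rows $\mathbf g_i$, where $D$ is finite or countably infinite.

**Definition 3.1.** A *disentangled neuron* is a two-party protocol $\Pi$. The weight side holds $\mathbf{Gw}$ and the input side holds $\mathbf{Gx}$. Both know the two norms and a random seed independent of $\mathbf G$. They exchange bits, each an arbitrary measurable function of what the sender knows. The output is a function of the seed, the norms and the transcript. We write $|\Pi|$ for the number of bits exchanged.

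An EUGen neuron with Gaussian matrices, $F$ features and $b$-bit numbers fits this definition with $|\Pi|=(F+1)b$. The input side sends its features and the weight side returns the result. This holds for every order and every $\Psi,\Phi$. The definition also allows features that depend on all $D$ projections, nonlinear readouts, and adaptively chosen features.

> **Theorem 3.2 (Random projections exactly simulate every disentangled neuron).** There is an absolute constant $C$ with the following property. For every disentangled neuron $\Pi$ there is a randomized procedure that knows the two norms, reads the pairs $(\mathbf g_i^\top\mathbf w,\mathbf g_i^\top\mathbf x)$ one at a time, and stops after $N$ of them. For all $\mathbf w,\mathbf x$ with $\mathbb E|\Pi|<\infty$, it outputs a seed and a transcript with exactly the same joint distribution as those of $\Pi$, and
> $$\mathbb E N\le C\,\mathbb E|\Pi|.$$

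Both expectations are taken at the given pair $\mathbf w,\mathbf x$. Neither $D$ nor $d$ enters the bound. The linear dependence is optimal: exchanging $k$ signs estimates $\rho$ within $O(k^{-1/2})$, which requires $\Omega(k)$ projections.

> **Theorem 3.3 (Universality at fixed width).** Suppose that $|\Pi|\le k$ always, and let $0<\epsilon\le1/2$. There are an integer
> $$m\le C\,\big(k+\log(1/\epsilon)\big)\log(1/\epsilon)$$
> and a random map $\mathsf a$ on $[-1,1]$, depending on $\Pi$, $\epsilon$ and the norms, such that the following holds. Let $X,Y\in\mathbb R^m$ be the first $m$ projections of $\mathbf w/\|\mathbf w\|_2$ and $\mathbf x/\|\mathbf x\|_2$. For all $\mathbf w,\mathbf x$, the law of
> $$\mathsf a\!\left(\frac{2\langle X,Y\rangle}{\|X\|_2^2+\|Y\|_2^2}\right)$$
> is within total variation $\epsilon$ of the output law of $\Pi$.

**Inference time complexity.** Once the weights have been projected, the layer in Theorem 3.3 costs $O(m(d+l))$ operations and $l$ evaluations of $\mathsf a$.

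The proof of Theorem 3.2 has three steps. First, we extend the probability of each partial transcript to complex correlations. Beckner's inequality shows that, after $t$ bits, it typically grows by only a constant factor over an imaginary distance $t^{-1/2}$. This gives smoothness *relative to its own size*, even when it is exponentially small. Second, we use this smoothness to propose a transcript with the right probability up to a constant factor, and remove that factor with a Bernoulli factory. Third, we generate the transcript in blocks of geometrically growing length and sum the costs.

**Remark I.** The simulator is given the norms. In this sense the norm feature of EUGens is the only side information that needs to be added to a linear sketch.

**Remark II.** Like the guarantees in [1], ours concern one output coordinate at a time. Theorem 3.2 therefore also preserves the expected squared error of a whole layer and every guarantee obtained by a union bound over neurons.

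### 3.1 Sign Features Suffice

The signs of $\mathbf g_i^\top\mathbf w$ and $\mathbf g_i^\top\mathbf x$ agree with probability $\kappa=1-\arccos(\rho)/\pi$. A *sign neuron* compares these signs one row at a time. After $n$ rows with $a$ agreements, it consults entry $(n,a)$ of a table, which gives a stopping probability and an output law. The table may depend on the norms.

> **Theorem 3.4 (Sign features are universal).** For every $\delta\in(0,1)$ there is a constant $C_\delta$ such that every disentangled neuron $\Pi$ is matched by a sign neuron in the following sense. Whenever $|\rho|\le1-\delta$ and $\mathbb E|\Pi|<\infty$, the two have exactly the same output law, and $\mathbb EN\le C_\delta\,\mathbb E|\Pi|$.

Some restriction on $\rho$ is necessary here. By exchanging the parities of very many signs, a two-bit neuron distinguishes $\rho=1$ from an arbitrarily close value with constant advantage. A sign neuron of bounded expected cost cannot.

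Sign neurons have a linear description. Take finite nonnegative measures $\nu_{n,a}$ on the output space, with masses $|\nu_{n,a}|$, such that
$$M_{0,0}=1,\qquad |\nu_{n,a}|\le M_{n,a},\qquad M_{n+1,a}=\sum_{a'\in\{a-1,a\}}\big(M_{n,a'}-|\nu_{n,a'}|\big).\tag{1}$$
Entries outside $0\le a\le n$ are zero. At state $(n,a)$, stop and output according to the sub-probability measure $\nu_{n,a}/M_{n,a}$. The output $Z$ then satisfies
$$\mathbb P[N=n,\ Z\in\cdot\,]=\sum_a\kappa^a(1-\kappa)^{n-a}\,\nu_{n,a}(\cdot).\tag{2}$$

## 4 Consequences

We use these theorems to answer three research questions.

**(RQ1) How much can better feature maps help?** Fix the norms. For each $|\rho|\le1-\delta$, prescribe any set of acceptable output laws. For example, one may ask for an unbiased estimate of $f(\mathbf w^\top\mathbf x)$ with a given variance or tail bound. Let $k^*$ be the infimum of $\sup_\rho\mathbb E|\Pi|$ over all disentangled neurons meeting the requirement. Let $N^*$ be the infimum of $\sup_\rho\mathbb EN$ over sign neurons meeting it.

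**Corollary 4.1.** $N^*/C_\delta\le k^*\le2N^*$.

The first inequality is Theorem 3.4. The second holds because comparing two signs takes two bits. By (1) and (2), the cost, the moments and the tail probabilities are linear in $(\nu_{n,a})$. For such requirements, $N^*$ is the value of an infinite linear program in which $d$, $D$, $\Psi$ and $\Phi$ do not appear.

**(RQ2) Do non-Gaussian constructions help?** They do not, if their guarantees are independent of the dimension.

> **Theorem 4.2 (Arbitrary dimension-free layers).** Let $f,V,k$ be continuous functions on $[-1,1]$. Suppose that, for infinitely many $d$, some public-coin protocol between the holders of unit vectors $\mathbf w,\mathbf x\in\mathbb R^d$ has expected length at most $k(\rho)$, mean output $f(\rho)$ and variance at most $V(\rho)$, on every such pair. Then for each $\delta\in(0,1)$ there is one sign neuron that, in every dimension and for all $|\rho|\le1-\delta$, has mean $f(\rho)$, variance at most $V(\rho)$, and $\mathbb EN\le C_\delta k(\rho)$.

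**(RQ3) What follows for communication complexity?** Correlated random bits are the signs of correlated Gaussians, so Theorem 3.4 gives the following.

**Corollary 4.3.** Let two parties hold uniform strings whose coordinate pairs are independent and agree with an unknown probability $\kappa\in[\delta,1-\delta]$. The transcript of any public-coin protocol $\Pi$ can be sampled exactly from $O_\delta(\mathbb E_\kappa|\Pi|)$ expected flips of a $\kappa$-coin.

Every sequential sampling lower bound for a coin with bias in this range is therefore a communication lower bound. For example, distinguishing $\kappa=\frac12\pm\Theta(n^{-1/2})$ takes $\Omega(n)$ flips, which recovers the Gap-Hamming theorem [11].

## 5 Conclusion

A disentangled neuron that uses $k$ bits can do nothing that $O(k)$ random projections and two norms cannot do. This holds for the entire output distribution, and hence for every activation and every per-neuron accuracy criterion. Whether a fixed width of $O(k+\log(1/\epsilon))$ always suffices remains open.

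## Appendix A. Proofs of the Theoretical Results

### A.1 Notation

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $c,C$ denote positive absolute constants.

The simulator draws the seed itself, so we fix the seed and the norms and treat $\Pi$ as deterministic. All constructions below are explicit and measurable in the seed, and the bounds can be averaged over it. After rescaling, the parties hold standard Gaussian vectors $X,Y$ with coordinatewise correlation $\rho$. If $\rho=\pm1$, the first row reveals this and the simulator runs $\Pi$ on inputs of its own. We therefore assume $|\rho|<1$ and put
$$\theta=\log\frac{1+\rho}{1-\rho},\qquad \lambda_\pm(\theta)=1+e^{\pm\theta}=\frac2{1\mp\rho}.$$
For real $s,u$, define
$$r_\pm=\frac{\lambda_\pm(s)}{\lambda_\pm(u)},\qquad \Delta(s,u)=\sum_\pm(r_\pm-1-\log r_\pm).$$
The two logarithms have opposite signs, and their absolute values sum to $|s-u|$. Hence
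$$\Delta\asymp(s-u)^2\ \text{ if }|s-u|\le1,\qquad \Delta\gtrsim|s-u|+r_++r_-\ \text{ if }|s-u|\ge1.\tag{3}$$

A node $v$ of the protocol tree is reached exactly when $(X,Y)$ lies in a product set $A_v\times B_v$. We discard nodes for which a factor has Gaussian measure zero. For the others, let $p_v(\theta)$ be the probability of reaching $v$, and let $L_v=-\log p_v$. Inequality (4) below shows that $p_v>0$ everywhere. We often omit the subscript.

### A.2 Transcripts at Complex Correlation

**Lemma A.1.** The function $p$ extends holomorphically to $|\operatorname{Im}\theta|<\pi/2$, where $|p|\le1$. Moreover:

(a) $|L'|\le L$, and $L(s)\le2\max(r_+,r_-)L(u)$ for all real $s,u$.

(b) $|p(\theta+i\eta)|\le p(\theta)\exp\big(\tfrac32L(\theta)\eta^2\big)$ for real $\theta$ and $|\eta|\le\frac12$. Consequently $L''\le3L$.

*Proof.* Let $T_z$ multiply the degree-$n$ Hermite component by $z^n$, and put $P(z)=\langle1_A,T_z1_B\rangle$. This function is holomorphic and bounded by $1$ in the unit disc. We have $p(\theta)=P(\tanh(\theta/2))$, and $\tanh(\cdot/2)$ maps the strip onto the disc.

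We use the inequalities of Borell [25], Nelson [26] and Beckner [17] in their two-function forms. For bounded $\phi,\psi\ge0$ and real $|\zeta|<1$, they state that
$$\|\phi\|_{1-|\zeta|}\|\psi\|_{1-|\zeta|}\le\langle\phi,T_\zeta\psi\rangle\le\|\phi\|_{1+|\zeta|}\|\psi\|_{1+|\zeta|},\qquad |\langle\phi,T_{i\zeta}\psi\rangle|\le\|\phi\|_{1+\zeta^2}\|\psi\|_{1+\zeta^2}.$$
The norms are Gaussian. The case $D=\infty$ follows by martingale convergence.

Fix $\rho\in[0,1)$. Let $X',Y'$ be $\zeta$-correlated, and let $U$ be an independent standard Gaussian vector. Then $\sqrt\rho\,U+\sqrt{1-\rho}\,X'$ and $\sqrt\rho\,U+\sqrt{1-\rho}\,Y'$ have correlation $\rho+(1-\rho)\zeta$. Given $U$, our event is a product set in $(X',Y')$, with its own function $P_U$. Thus
$$P(\rho+(1-\rho)\zeta)=\mathbb E\,P_U(\zeta).$$
This identity extends to complex $|\zeta|<1$ by analytic continuation. Apply the three inequalities to the indicators defining $P_U$, and then use Jensen's inequality with $\mathbb EP_U(0)=P(\rho)$. For real $|\zeta|<1$ this gives
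$$P(\rho)^{1/(1-|\zeta|)}\le P(\rho+(1-\rho)\zeta)\le P(\rho)^{1/(1+|\zeta|)},\tag{4}$$
$$|P(\rho+i(1-\rho)\zeta)|\le P(\rho)^{1/(1+\zeta^2)}.\tag{5}$$
Replacing $B$ by $-B$ reverses the sign of $\theta$, so it suffices to treat nonnegative base points. Write $\mathcal L=-\log P$.

(a) Letting $\zeta\to0$ in (4) gives $|\mathcal L'(\rho)|\le\mathcal L(\rho)/(1-\rho)$. Since $d\rho/d\theta=(1-\rho^2)/2\le1-\rho$, we obtain $|L'|\le L$.

Now let $\rho\ge0$ and $\rho'$ correspond to $u$ and $s$. There are three cases.

- If $\rho'\ge\rho$, the lower bound in (4) gives $\mathcal L(\rho')\le r_+\mathcal L(\rho)$.
- If $0\le\rho'\le\rho$, the upper bound, based at $\rho'$, gives $\mathcal L(\rho')\le2\mathcal L(\rho)$.
- If $\rho'<0$, then $\mathcal L(\rho')\le\mathcal L(0)/(1+\rho')\le2r_-\mathcal L(\rho)$.

The claim follows because $\max(r_+,r_-)\ge1$.

(b) For $\theta\ge0$, write
$$\tanh\frac{\theta+i\eta}2=\frac{\sinh\theta+i\sin\eta}{\cosh\theta+\cos\eta}=\rho'+iy.$$
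Direct calculation gives $0\le\rho'-\rho\le(1-\rho)\eta^2/2$ and $|y|\le(1-\rho')|\tan\eta|$. By (5) and then (4),
$$-\log|p(\theta+i\eta)|\ge\cos^2\!\eta\;\mathcal L(\rho')\ge\frac{\cos^2\eta}{1+\eta^2/2}\,L(\theta)\ge\big(1-\tfrac32\eta^2\big)L(\theta).$$
The left side equals $L-\frac12L''\eta^2+O(\eta^4)$, so $L''\le3L$. ∎

We next measure the scale on which $p$ varies. Fix $t=4^j$ with $j\ge0$, and define
$$\omega(y)=(1+\sqrt t\,|y|)e^{|y|},\qquad H(\theta)=\sup_{s\in\mathbb R}\frac{1+L(s)/t+|L'(s)|/\sqrt t}{\omega(s-\theta)}.$$
The supremum is finite, since $|L'(s)|\le L(s)\le e^{|s-\theta|}L(\theta)$. Call a function $K\ge1$ *slow* if $K(s)\le e^{2\sqrt t|s-u|}K(u)$ for all $s,u$. The weight $\omega$ is submultiplicative, so $H$ is slow.

For $0\le i\le j$, put $y_i=2^i/\sqrt t\le1$ and
$$D_i(\theta)=\max_\pm\log_+\frac{p(\theta\pm y_i)}{p(\theta)}.$$

**Lemma A.2.**

(a) $|p(z)|\lesssim p(\theta)$ for complex $|z-\theta|\le1/(2\sqrt tH(\theta))$. Hence $|p^{(\ell)}|\lesssim(\sqrt tH)^\ell p$ for $\ell\le4$.

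(b) $|L(s)-L(u)|\lesssim1+tH(u)^2\Delta(s,u)$.

(c) $L/t\le H$ and $D_i\lesssim4^iH$. Conversely, for every integer $0\le h\le j$,
$$H\lesssim2^h\Big(1+L/t+\max_{h\le i\le j}4^{-i}D_i\Big).$$

*Proof.* (a) Write $z=s+i\eta$. Between $\theta$ and $s$ we have $|L'|\le2e\sqrt tH(\theta)$ and $L\le2etH(\theta)$. So $|L(s)-L(\theta)|$ and $L(s)\eta^2$ are $O(1)$. Apply Lemma A.1(b), and then Cauchy's estimates.

(b) If $|s-u|\le1$, integrate $|L'|\le\sqrt tH(u)\,\omega(\cdot-u)$. The result is at most $ea(1+a)$, where $a=\sqrt tH(u)|s-u|$. If $|s-u|\ge1$, Lemma A.1(a) gives $L(s)+L(u)\lesssim(r_++r_-)\,tH(u)$. In both cases (3) completes the proof.

(c) The first bound is immediate, and $D_i\le y_i\sqrt tH\omega(y_i)\le2e\,4^iH$.

For the converse, we bound the terms in the supremum defining $H(\theta)$. The term $L(s)/t$ contributes at most $L(\theta)/t$. When $|s-\theta|\ge\frac12$, the derivative term contributes at most $2L(\theta)/t$.

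Otherwise, take the least $i\ge h$ with $y_i\ge2|s-\theta|$. By Lemma A.1, $L''\le3eL(\theta)$ on $[\theta-1,\theta+1]$. Therefore
$$Q(y)=L(\theta+y)-L(\theta)-5L(\theta)y^2$$
is concave on $[-1,1]$. We have $Q(0)=0$ and $Q(\pm y_i)\ge-b$, where $b=D_i+5L(\theta)y_i^2$. Concavity gives $Q\ge-b$ on $[-y_i,y_i]$, and also $Q(y)\le-Q(-y)\le b$ there. Hence $|Q'|\le4b/y_i$ on the middle half of this interval. It follows that
$$|L'(s)|/\sqrt t\lesssim2^i\big(4^{-i}D_i+L(\theta)/t\big).$$
Finally, either $i=h$, or minimality gives $2^i\le4\omega(s-\theta)$. ∎

### A.3 An Exact Sampler

A *sample* consists of two fresh rows. The variables $\frac18\sum_{i=1}^2(X_i\mp Y_i)^2$ are independent exponentials with rates $\lambda_\pm(\theta)$. Let $S_\pm$ be their sums over $n$ samples. Then
$$\hat\theta_n=\log(S_-/S_+)=\theta+\xi_n,$$
where $\xi_n$ is the logarithm of a ratio of independent $\mathrm{Gamma}(n)$ variables. Its density $\varphi_n(y)$ is proportional to $\cosh(y/2)^{-2n}$, so
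$$\varphi_n(y)\lesssim\sqrt n\,e^{-cn\min(y^2,|y|)},\qquad \varphi_n(y)\gtrsim\sqrt n\ \ (|y|\le n^{-1/2}),\qquad |\varphi_n^{(\ell)}|\lesssim n^{(\ell+1)/2}\ \ (\ell\le4).\tag{6}$$
Fix an absolute integer $B$ such that $\mathbb Ee^{4\sqrt t|\xi_{Bt}|}\lesssim1$ for all $t$. Every slow $K$ then satisfies
$$\mathbb E\,K(\hat\theta_{Bt})^2\lesssim K(\theta)^2.\tag{7}$$
Also fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals $1$ on $[-\frac12,\frac12]$.

**Lemma A.3 (A test).** Let $V_{n,u}(\theta)$ be the probability that $|\lambda_\pm(u)S_\pm-n|\le2\sqrt n$ for both signs. For $n$ larger than an absolute constant and $0\le\ell\le4$,
$$V_{n,u}(\theta)\gtrsim e^{-2n\Delta(\theta,u)},\qquad |V_{n,u}^{(\ell)}(\theta)|\lesssim n^{\ell/2}e^{-n\Delta(\theta,u)/4}.$$

*Proof.* Chebyshev's inequality gives $V(u)\ge\frac12$. With $r_\pm=\lambda_\pm(\theta)/\lambda_\pm(u)$, the log-likelihood ratio of $\theta$ to $u$ is
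$$\sum_\pm\big(n\log r_\pm-(r_\pm-1)\lambda_\pm(u)S_\pm\big).$$
On the test event, it differs from $-n\Delta$ by at most
$$2\sqrt n\sum_\pm|r_\pm-1|\le C\sqrt n\,(\sqrt\Delta+\Delta)\le C'+n\Delta/2$$
for large $n$. Hence $e^{-2n\Delta}\lesssim V(\theta)\lesssim e^{-n\Delta/2}$.

The function $V$ is entire, being the integral of the likelihood over a bounded set. For complex $|z-\theta|\le1/(8\sqrt n)$, put $\zeta_\pm=\lambda_\pm(z)/\lambda_\pm(\theta)-1$, so that $|\zeta_\pm|\le1/(4\sqrt n)$. Cauchy–Schwarz applied to the likelihood ratio of $z$ to $\theta$ gives
$$|V(z)|^2\le V(\theta)\prod_\pm\Big(1+\frac{|\zeta_\pm|^2}{1+2\operatorname{Re}\zeta_\pm}\Big)^n\lesssim V(\theta).$$
Cauchy's estimates finish the proof. ∎

**Lemma A.4 (A coin).** Let $K$ be slow. Let $\gamma:\mathbb R\to[c,\frac12]$ be $C^4$, with $|\gamma^{(\ell)}|\lesssim(\sqrt tK)^\ell$ for $\ell\le4$. A coin with success probability exactly $\gamma(\theta)$ can be generated from $O(tK(\theta)^2)$ expected samples.

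*Proof.* First suppose that $g$ satisfies $\|g^{(\ell)}\|_\infty\lesssim M^\ell$ for $0\le\ell\le4$, where $M\ge1$. Put
$$n_i=4^i\lceil M^2\rceil,\qquad \mathcal A_ig(\theta)=\mathbb Eg(\theta+\xi_{n_i}),\qquad g_0=g,\qquad g_{i+1}=(I-\mathcal A_i)g_i.$$
The operators $\mathcal A_i$ commute with each other and with differentiation. In the supremum norm, $\|I-\mathcal A_i\|\le2$. The symmetry of $\xi_n$ and (6) also give $\|(I-\mathcal A_i)g\|\lesssim\|g''\|/n_i$. Using the latter bound for the last two factors, we get
$$\|g_i\|\lesssim\frac{2^iM^4}{n_{i-1}n_{i-2}}\lesssim8^{-i}\qquad(i\ge2).$$
The bound $\|g_i\|\lesssim 8^{-i}$ is trivial for $i\le1$. By telescoping, $g=\sum_i\mathcal A_ig_i$. Draw $i$ with probability $\frac78\,8^{-i}$ and return $\frac87\,8^ig_i(\hat\theta_{n_i})$. This estimates $g(\theta)$ without bias, is bounded by an absolute constant, and uses $O(M^2)$ expected samples.

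To estimate $\gamma$, draw $u=\hat\theta_{Bt}$. Then apply the construction, with fresh samples and $M=\sqrt tK(u)$, to
$$g(s)=\gamma(s)\,\frac{\chi(\sqrt t(u-s))}{\mathbb E\chi(\sqrt t\,\xi_{Bt})}.$$
The denominator is $\gtrsim1$, and the average of $g(\theta)$ over $u$ is $\gamma(\theta)$. We obtain an estimator $W$ with $\mathbb EW=\gamma(\theta)$ and $|W|\le W_0$, for an absolute constant $W_0\ge2$. By (7), it costs $O(tK(\theta)^2)$.

Huber [22, Theorem 1] turns a $q$-coin into an $aq$-coin, for $a>1$ and $aq\le1-\varepsilon$, using at most $9.5a/\varepsilon$ expected flips. Tossing a coin of bias $(W_0-W)/(2W_0)$ gives a $\frac12(1-\gamma/W_0)$-coin. Multiply its bias by $2$, take the complement, and multiply by $W_0$. This yields a $\gamma$-coin from $O(1)$ expected copies of $W$. Wald's identity bounds the total cost. ∎

**Lemma A.5 (Many outcomes).** Let $(a_\sigma)$ be finitely many smooth positive functions on $\mathbb R$ that sum to $1$. Suppose that slow functions $K$ and $K_\sigma$ satisfy

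1. $|a_\sigma^{(\ell)}|\lesssim(\sqrt tK_\sigma)^\ell a_\sigma$ for $\ell\le4$;
2. $|\log a_\sigma(s)-\log a_\sigma(u)|\lesssim1+tK_\sigma(u)^2\Delta(s,u)$;
3. $\sum_\sigma a_\sigma K_\sigma^3\lesssim K^3$.

Then one can draw $\sigma$ with probability exactly $a_\sigma(\theta)$, using $O(tK(\theta)^3)$ expected samples.

*Proof.* By Jensen's inequality, $\sum a_\sigma K_\sigma\le C_1K$ for some constant $C_1$, and $\sum a_\sigma K_\sigma^2\lesssim K^2$. Let $A$ be a large constant. Repeat the following round, with fresh samples at each step, until it succeeds.

- **Locate.** Draw $u=\hat\theta_{Bt}$.
- **Propose.** Choose $\sigma$ with probability $a_\sigma(u)K_\sigma(u)/(C_1K(u))$. Fail with the remaining probability.
- **Test.** Run the test of Lemma A.3 at $u$ with $n=\lceil AtK_\sigma(u)^2\rceil$. Fail if it rejects.
- **Correct.** Output $\sigma$ with probability $\gamma_\sigma(\theta)$, defined below. Otherwise fail.

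The probability of reaching the last step with outcome $\sigma$ is
$$q_\sigma(\theta)=\int\varphi_{Bt}(u-\theta)\,\frac{a_\sigma(u)K_\sigma(u)}{C_1K(u)}\,V_{n,u}(\theta)\,du.$$
We claim that
$$q_\sigma\gtrsim a_\sigma/K,\qquad |q_\sigma^{(\ell)}|\lesssim(\sqrt tK_\sigma)^\ell\,a_\sigma/K\qquad(0\le\ell\le4).\tag{8}$$

For the lower bound, restrict the integral to $|u-\theta|\le1/(\sqrt{Bt}\,K_\sigma(\theta))$. There $\varphi_{Bt}\gtrsim\sqrt t$ and $V_{n,u}\gtrsim1$. By slowness and hypothesis 2, the values of $K$, $K_\sigma$ and $a_\sigma$ at $u$ are comparable to their values at $\theta$. The factor $K_\sigma$ in the proposal thus compensates for the length of the interval.

For the upper bound, (6) and Lemma A.3 give
$$\big|\partial_\theta^\ell\big(\varphi_{Bt}(u-\theta)V_{n,u}(\theta)\big)\big|\lesssim\sqrt t\,(\sqrt tK_\sigma(u))^\ell\,e^{-AtK_\sigma(u)^2\Delta(\theta,u)/4}.$$
Use hypothesis 2 to replace $a_\sigma(u)$ by $a_\sigma(\theta)$, and slowness to do the same for $K_\sigma^\ell/K$. It remains to show that
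$$\int\sqrt t\,K_\sigma(u)\exp\Big(10\sqrt t\,|u-\theta|-(A/4-C)\,tK_\sigma(u)^2\Delta(\theta,u)\Big)du\lesssim1,$$
where $C$ does not depend on $A$. Put $y=\sqrt t|u-\theta|$. On $y\le1$ we have $K_\sigma(u)\asymp K_\sigma(\theta)$, and (3) leaves a Gaussian integral of size $O(1)$. On $y\ge1$, (3) gives $t\Delta\gtrsim y$, so the integrand is at most $\sqrt t\,e^{-y}$ once $A$ is large. These bounds are locally uniform in $\theta$, which also justifies differentiating under the integral. This proves (8).

Let $\beta$ be the convolution of $1/K$ with the probability density proportional to $\chi(\sqrt t\,\cdot)$. Then $\beta\asymp1/K$ and $|\beta^{(\ell)}|\lesssim t^{\ell/2}\beta$. For a small constant $c_1$, define
$$\gamma_\sigma=c_1\beta\,a_\sigma/q_\sigma.$$
By (8), hypothesis 1 and the quotient rule, $\gamma_\sigma$ satisfies the hypotheses of Lemma A.4 with the slow function $K_\sigma$. So the last step can be carried out.

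A round outputs $\sigma$ with probability $c_1\beta(\theta)a_\sigma(\theta)$. The final output therefore has the required law, and the expected number of rounds is $O(K(\theta))$. Within a round, locating costs $O(t)$. Testing costs $O(tK(\theta)^2)$ in expectation, by hypothesis 3 and (7). Correcting costs $O(t\sum_\sigma q_\sigma K_\sigma^2)=O(tK(\theta))$. Wald's identity completes the proof. ∎

### A.4 Proof of Theorem 3.2

If the root is a leaf, no rows are needed. Assume therefore that $|\Pi|\ge1$.

**The simulation.** Put $d_0=0$ and $d_j=4^{j-1}$ for $j\ge1$. Let $\mathcal V_j$ be the set of non-leaf nodes of depth $d_j$. Phase $j$ starts at a node $v\in\mathcal V_j$ and uses $t=4^j$. Its outcomes $\sigma$ are the descendants of $v$ that have depth $t$ or are leaves of smaller depth. There are at most $2^t$ of them. We apply Lemma A.5 with
$$a_\sigma=p_\sigma/p_v,\qquad K=H_v,\qquad K_\sigma=H_v+H_\sigma.$$
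Hypotheses 1 and 2 follow from Lemma A.2(a) and (b).

For hypothesis 3, let $\sigma$ have law $a(\theta)$. For any $s$ and any $\tau\ge0$, counting and Markov's inequality give
$$\mathbb P\Big[\log\frac1{a_\sigma(\theta)}>t+\tau\Big]\le e^{-\tau},\qquad \mathbb P\Big[\log\frac{a_\sigma(s)}{a_\sigma(\theta)}>\tau\Big]\le e^{-\tau}.$$
Since $p_\sigma=p_va_\sigma$, the two directions of Lemma A.2(c), with $h=0$, give
$$H_\sigma(\theta)\lesssim H_v(\theta)+\frac1t\log\frac1{a_\sigma(\theta)}+\sum_{i\le j}4^{-i}\sum_\pm\log_+\frac{a_\sigma(\theta\pm y_i)}{a_\sigma(\theta)}.$$
By Minkowski's inequality, the last two terms have $L^3$ norm $O(1)$. This verifies hypothesis 3.

Each phase draws from the correct conditional law, so the simulated transcript has exactly the law of $\Pi$.

**The cost.** Phase $j$ has expected cost $O\big(4^j\sum_{v\in\mathcal V_j}p_vH_v^3\big)$, evaluated at $\theta$. Define
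$$\pi_j(s)=\sum_{v\in\mathcal V_j}p_v(s)=\mathbb P_s[|\Pi|>d_j],\qquad \mu=\sum_j4^j\pi_j(\theta).$$
Then $1\le\mu\lesssim\mathbb E_\theta|\Pi|$, and $\pi_j$ is nonincreasing in $j$.

Lemma A.2(c) gives $H_v^3\lesssim1+(L_v/t)^3+\sum_{i\le j}64^{-i}e^{D_{v,i}}$. A node with $L_v>4t$ has $p_v(L_v/t)^3\lesssim e^{-2t}$, and there are at most $2^t$ nodes. Therefore
$$\sum_{v\in\mathcal V_j}p_vH_v^3\lesssim e^{-t}+\pi_j(\theta)+\sum_{i\le j}64^{-i}\sum_\pm\pi_j(\theta\pm2^{i-j}).$$
Use $\pi_j\le\pi_{j-i}$ in the last sum. Phases $0,\dots,J$ then have total expected cost $O(\mu+R_J)$, where
$$R_J=\sum_{j\le J}4^j\sum_\pm\pi_j(\theta\pm2^{-j})<\infty.$$

It remains to compare $R_J$ with $\mu$. Let $j\ge1$ and $y=\pm2^{-j}$. If $L_v(\theta+y)\le2t$, Lemma A.1 gives $L_v''\le6et$ between $\theta$ and $\theta+2y$. Since $ty^2=1$, it follows that
$$p_v(\theta+y)\lesssim\sqrt{p_v(\theta)\,p_v(\theta+2y)}.$$
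The remaining nodes contribute at most $2^te^{-2t}$ to $\pi_j(\theta+y)$. By Cauchy–Schwarz and monotonicity,
$$\pi_j(\theta+y)\lesssim e^{-t}+\sqrt{\pi_j(\theta)\,\pi_{j-1}(\theta+2y)}.$$
Multiply by $4^j$, sum, and apply Cauchy–Schwarz again. The result is $R_J\lesssim1+\sqrt{\mu R_J}$, so $R_J\lesssim\mu$. Letting $J\to\infty$ proves the theorem. ∎

### A.5 Proof of Theorem 3.3

Let $\Lambda\ge1$. Let $t=4^j$ and $4^h$ be the least powers of $4$ that are at least $k+\Lambda$ and $\Lambda$, respectively. Put $n=\lceil At\Lambda\rceil$ for a large constant $A$. We obtain error $O(e^{-\Lambda})$ from $\hat\theta_n$ alone. The theorem follows by taking $\Lambda=\log(1/\epsilon)+O(1)$ and $m=2n$, because the statistic in the theorem equals $\tanh(\hat\theta_n/2)$.

**Cancelling the noise.** Let $\eta$ be independent of $\xi_n$, with density proportional to $\cos^{2n-2}(\eta/2)$ on $[-\pi,\pi]$. This density is $\lesssim\sqrt n\,e^{-cn\eta^2}$. For real $a$, Cauchy's beta integral and Euler's gamma integral give
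$$\mathbb Ee^{-a\eta}=\frac{\Gamma(n)^2}{|\Gamma(n+ia)|^2},\qquad \mathbb Ee^{ia\xi_n}=\frac{|\Gamma(n+ia)|^2}{\Gamma(n)^2}.$$
Hence $\zeta=\xi_n+i\eta$ satisfies $\mathbb Ee^{ia\zeta}=1$, and so $\mathbb E\zeta^\ell=0$ for every $\ell\ge1$.

For each leaf $v$, define
$$b_v(u)=\mathbb E\big[p_v(u+i\eta)\ \big|\ |\eta|\le\tfrac12\big].$$
These numbers are real by symmetry, and they sum to $1$ by analytic continuation.

Let $Q$ be the Taylor polynomial of $p_v(\theta+\cdot)$ of degree $J=\lfloor c'n\rfloor$. Then $\mathbb EQ(\zeta)=p_v(\theta)$. By Lemma A.1, all Taylor coefficients have modulus at most $1$. Thus $|p_v(\theta+\zeta)-Q(\zeta)|\le2^{-J}$ when $|\zeta|\le\frac12$, and $|Q(\zeta)|\le e^{J|\zeta|}$ always. Also $\mathbb P[|\zeta|>y]\lesssim e^{-cny}$ for $y\ge\frac12$. For a small enough constant $c'$, these facts and $|p_v|\le1$ give
$$|\mathbb Eb_v(\hat\theta_n)-p_v(\theta)|\lesssim e^{-c''n}.$$
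Summed over the at most $2^t$ leaves, this error is $O(e^{-t})$ when $A$ is large.

**Bounding the negative part.** Fix $u$. If $L_v(u)>4t$, Lemma A.1(b) gives $|b_v(u)|\le p_v(u)^{5/8}\le e^{-2t}$. Such leaves contribute at most $e^{-t}$ in total.

For the other leaves, $|p_v(u+i\eta)|\le p_v(u)e^{6t\eta^2}$ when $|\eta|\le\frac12$, so $|b_v(u)|\lesssim p_v(u)$. Moreover,
$$|p_v(u+i\eta)-p_v(u)|\lesssim\sqrt t\,H_v(u)\,|\eta|\,e^{6t\eta^2}p_v(u).$$
For $|\eta|\le1/(2\sqrt tH_v(u))$ this follows from Lemma A.2(a) and the Schwarz lemma. For larger $|\eta|$ it follows from the triangle inequality. Averaging over $\eta$ gives $|b_v-p_v|\lesssim H_v\sqrt{t/n}\;p_v$.

If $D_{v,i}(u)\le4^i$ for all $h\le i\le j$, Lemma A.2(c) gives $H_v(u)\lesssim\sqrt\Lambda$. Then $b_v(u)\ge0$ for large $A$. By Markov's inequality, the leaves violating this condition have total $p(u)$-mass at most $2\sum_{i\ge h}e^{-4^i}\lesssim e^{-\Lambda}$. Hence $\sum_v(b_v(u))_-\lesssim e^{-\Lambda}$, uniformly in $u$.

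The map $\mathsf a$ draws a leaf with probability proportional to $(b_v(\hat\theta_n))_+$ and returns its output. This probability vector is at $\ell_1$ distance $2\sum_v(b_v)_-$ from $(b_v)$. The total error is therefore $O(e^{-\Lambda})$. ∎

### A.6 Proof of Theorem 3.4

For $|\rho|<1$, the simulator of Section A.4 uses only independent exponentials with rates
$$\lambda_\pm=\frac2{1\pm\cos\pi\kappa}.$$
When $|\rho|\le1-\delta$, these rates lie in $[1,2/\delta]$. An exponential of rate $\lambda_\pm$ is the sum of a geometric number of exponentials of rate $4/\delta$, where the geometric variable has success probability $\delta\lambda_\pm/4\in[\delta/4,\frac12]$.

Nacu and Peres [21] show that a real-analytic function from a closed subinterval of $(0,1)$ into $(0,1)$ has a Bernoulli factory whose number of flips has exponential tails. The mean is bounded uniformly on the interval. Indeed, a small change in $\kappa$ changes the probability of any event determined by $n$ flips by a factor of at most $(1+\varepsilon)^n$, and the interval is compact.

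Apply this to $\kappa\mapsto\delta\lambda_\pm/4$. Each sample can then be generated from $O_\delta(1)$ expected sign comparisons. Theorem 3.2 and Wald's identity give an exact simulator with $\mathbb EN\le C_\delta\mathbb E|\Pi|$.

It remains to make the simulator depend only on the counts, which is a standard sufficiency argument [27]. Fix $n$ and $a$, and consider all comparison strings of length $n$ with $a$ agreements. Let $M_{n,a}$ be the sum, over these strings, of the probability that the simulator reads the whole string when fed it. Let $\nu_{n,a}$ be the corresponding sum of its output laws restricted to the event $N=n$. These arrays satisfy (1). Each such string has probability $\kappa^a(1-\kappa)^{n-a}$, so the simulator satisfies (2). The sign neuron defined by the arrays therefore has the same joint law of cost and output. ∎

### A.7 Proof of Theorem 4.2

Run the $d$-dimensional protocol on $X/\|X\|_2$ and $Y/\|Y\|_2$, with $D=d$. This is a disentangled neuron. The cosine of $X$ and $Y$ tends to $\rho$ in probability as $d\to\infty$. By continuity, the mean output tends to $f(\rho)$. The upper limits of the second moment and of the expected length are at most $V(\rho)+f(\rho)^2$ and $k(\rho)$, respectively.

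Theorem 3.4 converts these neurons into sign neurons, with arrays $\nu^{(d)}_{n,a}$. Taking $\kappa=\frac12$ in (2) shows that, for fixed $n$ and $a$, their masses and second moments are bounded in $d$. Along a diagonal subsequence, all these measures converge weakly, together with their masses. The limits satisfy (1), so they define a sign neuron.

Fix $|\rho|\le1-\delta$. The joint laws of $(N,Z)$ are tight, because $\mathbb EN$ and $\mathbb EZ^2$ are bounded. By (2), they converge to the joint law for the limiting neuron, which therefore halts almost surely. Fatou's lemma gives $\mathbb EN\le C_\delta k(\rho)$ and $\mathbb EZ^2\le V(\rho)+f(\rho)^2$. Uniform integrability gives $\mathbb EZ=f(\rho)$. ∎

## Appendix B. Limitations

Our results count bits and projections. We have not optimized the constants, and we do not bound the time needed to evaluate the scalar readout. That readout is nonlinear, so it cannot in general be merged with a subsequent linear layer, as the EUGen readout can. We reproduce the law of each neuron, but not the joint law of several neurons. Finally, projection matrices trained on a particular data distribution fall outside Definition 3.1, so the theorems do not limit what such training can gain.
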